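# Statistical Query Learning Survives Unknown Smooth Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns proved that every class learnable from statistical queries (SQs) remains learnable when labels are flipped at a fixed rate. Anagnostides, Gouleakis and Marashian allowed the rate to depend on the instance, provided that an oracle reveals it. We remove the oracle for every *smooth* noise function, meaning one that a known kernel approximates uniformly at a polynomial rate. This covers unknown linear, logistic, Gaussian-kernel and one-hidden-layer noise functions of bounded norm, in any dimension. For every fixed $\epsilon$, every efficiently SQ learnable class can be learned under such noise to error $\mathrm{OPT}+\epsilon$ in polynomial time. The marginal distribution is arbitrary, and the flipping probability may reach $1/2$. We also show that no general SQ simulation is polynomial in $1/\epsilon$. Finally, we prove that extending Kearns' theorem to two-valued noise of low rank, with quasi-polynomial overhead, is *equivalent* to the log-rank conjecture of communication complexity.

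## 1 Introduction

The statistical query model of Kearns (1998) separates the design of a learner from the treatment of noise. One designs an algorithm that uses only approximate expectations over clean data, and a generic simulation makes it tolerate random classification noise (RCN). The simulation relies on all labels being flipped with the same probability. Annotators, however, find some instances harder than others, which leads to the following model.

**Definition 1.1 (Instance-dependent noise).** Let $f:\mathcal X\to\{\pm1\}$ belong to a known class $\mathcal C$. Let $\mathcal D_{\mathbf x}$ be an unknown distribution on $\mathcal X$, and let $\eta:\mathcal X\to[0,\frac12]$ be unknown. An example $(\mathbf x,y)\sim\mathcal D$ has $\mathbf x\sim\mathcal D_{\mathbf x}$, and $y$ is $f(\mathbf x)$ flipped with probability $\eta(\mathbf x)$. The learner must find $h$ with $\mathrm{err}(h):=\Pr[h(\mathbf x)\ne y]\le\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}=\mathbb E[\eta]$.

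If $\eta$ is unrestricted, Kearns' theorem fails. Halfspaces become SQ-hard even when $\eta\le 1/4$ and $\epsilon$ is a constant (Nasser and Tiegel, 2022). Anagnostides, Gouleakis and Marashian (2020) showed that the theorem holds again if each example comes with its value $\eta(\mathbf x)$. They suggested that the difficulty lies in the learner's uncertainty about the noise, rather than in its variation. We ask how much uncertainty the SQ framework can tolerate.

Consider the simplest case, in which $\eta$ is an unknown linear function on the unit ball. Simulating queries of tolerance $\tau$ appears to require knowing $\eta$ to accuracy $\tau$. There are exponentially many candidates at that accuracy. Regression on the labels does not select one, since $\mathbb E[y\mid \mathbf x]=f(\mathbf x)(1-2\eta(\mathbf x))$ involves the unknown target. We show that the simulation is nevertheless possible, without first estimating $\eta$.

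### 1.1 Related Work

Decatur (1997) extended Kearns' theorem to noise that is constant on each cell of a known partition of constant size. Balcan and Feldman (2013) handled noise that is nearly uncorrelated with the learner's queries. Chen, Koehler, Moitra and Yau (2020) showed that distribution-independent learners that use only correlational queries tolerate Massart noise, in which $\eta$ is bounded away from $1/2$. Halfspaces have no efficient learner of that kind.

The closest work is Anagnostides et al. (2020). Besides their oracle result, they extended the theorem of Chen et al. to noise approaching $1/2$. They also learned halfspaces when both the marginal and the noise are spherically symmetric. Their reweighting of the marginal by $1-2\eta$, which originates with Chen et al., is our starting point.

For halfspaces under arbitrary marginals, Diakonikolas, Gouleakis and Tzamos (2019) obtain error $\sup\eta+\epsilon$, which may be far above $\mathrm{OPT}$. Menon, van Rooyen and Natarajan (2016) treat noise determined by the distance to the target's boundary. We assume no relation between the noise and the target.

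### 1.2 Our Contributions

Say that a learner has *complexity* $T$ if it makes at most $T$ queries of tolerance $1/T$. A noise function is $(B,\kappa)$-*smooth* if, for each $\xi$, the function $1-2\eta$ is uniformly $\xi$-close to a function of kernel norm at most $B\xi^{-\kappa}$ (Definition 3.1).

**Theorem 1.2 (informal).** *Suppose that $\mathcal C$ has a distribution-independent SQ learner of complexity $T$ on clean data. Under any marginal and any unknown $(B,\kappa)$-smooth noise, $\mathcal C$ can be learned to error $\mathrm{OPT}+\epsilon$ with sample size and time overhead $(T/\epsilon)^{O(K)}$, where $K=(B/\epsilon)(16/\epsilon)^\kappa$.*

The formal statement is Theorem 4.5. The exponent does not depend on the dimension, the class or the marginal. To our knowledge the result is new even for halfspaces under linear noise, where it applies through the SQ learner of Blum, Frieze, Kannan and Vempala (1998) for inputs of bounded bit length. Appendix A lets the noise depend on the true label as well.

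Our second contribution concerns the limits of such simulations. These results count queries and tolerance only, as does the definition of SQ learnability in Anagnostides et al.

**Theorem 1.3 (informal).**

1. *No SQ simulation has complexity $\mathrm{poly}(T,1/\epsilon)$, even for linear noise of norm one.*
2. *Let $\eta$ be an unknown member of a known family of $\{0,\frac14\}$-valued functions that spans $r$ dimensions. A simulation of complexity quasi-polynomial in $Tr/\epsilon$ exists for all classes and all such families if and only if the log-rank conjecture holds.*

See Theorems 5.3 and 5.4.

**Overview.** We maintain a predictor $p$ of $\mathbb E[y\mid\mathbf x]$, and improve it whenever we find a function correlated with its residual. To find one, we run the given learner on *uniformly random labels*. The analysis uses $f$, $\eta$ and $p$ to define a clean distribution, which the algorithm never samples. Up to a small error, this distribution differs from the randomly labeled one by a term linear in the residual. A correct learner must distinguish the two, so one of its queries detects the residual. The detecting function involves $\eta$ only through a polynomial of logarithmic degree, which we replace by a product of random features. The construction works only where $p$ is underconfident, so we first isolate such a region with a random filter.

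Several ingredients are borrowed. Running a learner against a reference distribution is the standard device of SQ lower bounds (Feldman, 2017). The residual updates follow Trevisan, Tulsiani and Vadhan (2009) and Feldman (2012), with a calibration test as in Gopalan et al. (2023). The filter adapts the amplification lemma of Lovett (2016), whose proof he credits to Vadhan. Random labels on biclique-free graphs, which we use in Section 5, appear in sign-rank lower bounds such as those of Hatami et al. (2022).

## 2 Preliminaries

Expectations are over $\mathcal D$ unless indicated otherwise, and $\epsilon\in(0,\frac12)$. Write
$$s=1-2\eta\in[0,1],\qquad m=\mathbb E[y\mid\mathbf x]=fs .$$
Every hypothesis $h:\mathcal X\to\{\pm1\}$ satisfies
$$\mathrm{err}(h)-\mathrm{OPT}=\tfrac12\,\mathbb E[s-hm].\tag{1}$$
We set $\mathrm{sign}(0)=1$ and count arithmetic operations at unit cost.

### 2.1 Statistical Query Learning

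A query is a function $\psi:\mathcal X\times\{\pm1\}\to[-1,1]$. An answer is *valid* at tolerance $\tau$ if it is within $\tau$ of the expectation of $\psi$. The oracle may choose valid answers adaptively. Following Bshouty and Feldman (2002), we isolate the label-independent part
$$\bar\psi(\mathbf x)=\tfrac12\big(\psi(\mathbf x,1)+\psi(\mathbf x,-1)\big).$$

**Definition 2.1.** A *weak learner of complexity $T\ge2$* for $\mathcal C$ is a randomized algorithm that makes at most $T$ queries of tolerance $1/T$. For every $f\in\mathcal C$ and every distribution $\mu$ on $\mathcal X$, given valid answers for $(\mathbf x,f(\mathbf x))$ with $\mathbf x\sim\mu$, it outputs with probability at least $2/3$ a hypothesis $h$ with $\mathbb E_\mu[hf]\ge1/T$.

An SQ learnable class has such a learner with polynomial $T$.

### 2.2 Useful Tools

A *rectangle* of a matrix is the product of a set of rows and a set of columns. Its *density* is the fraction of entries that it contains. A deterministic protocol of $c$ bits for a Boolean matrix partitions it into at most $2^c$ monochromatic rectangles. The *log-rank conjecture* (Lovász and Saks, 1988) asserts that Boolean matrices of real rank $r\ge2$ have deterministic protocols of $O(\log^{c} r)$ bits, for some absolute constant $c$.

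**Theorem 2.2 (Nisan and Wigderson, 1995; see Lovett, 2016, Theorem 1.4).** *Suppose that every Boolean matrix of rank at most $r$ has a monochromatic rectangle of density at least $2^{-c(r)}$. Then every such matrix has a deterministic protocol of $O\big(\log^2r+\sum_{i=0}^{\log r}c(r/2^i)\big)$ bits.*

## 3 Smoothness of the Noise

We describe the kernel by random features. Fix functions $b_\omega:\mathcal X\to[-1,1]$ and a distribution $P$ of $\omega$ that the learner can sample. Let $\|g\|_P$ be the least $L^2(P)$ norm of a function $a$ such that
$$g(\mathbf x)=\mathbb E_{\omega}[a(\omega)b_\omega(\mathbf x)]\quad\text{for all }\mathbf x .$$
This is the Hilbert space norm of the kernel $\mathbb E_\omega[b_\omega(\mathbf x)b_\omega(\mathbf x')]$.

**Definition 3.1.** Let $B\ge1$ and $\kappa\ge0$. The noise is *$(B,\kappa)$-smooth* if for every $\xi\in(0,1]$ there is $g$ with $\|s-g\|_\infty\le\xi$ and $\|g\|_P\le B\xi^{-\kappa}$.

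**Lemma 3.2.** *The following noise functions are smooth, with features that do not depend on the unknown parameters.*

1. *If $s=\langle\mathbf v,\Phi(\mathbf x)\rangle$ for a known map $\Phi$ into a Euclidean unit ball, one can take $B=\max(1,2\|\mathbf v\|)$ and $\kappa=0$.*
2. *If $s$ has norm at most $C$ for a known Gaussian kernel on $\mathbb R^d$, one can take $B=\max(1,\sqrt2C)$ and $\kappa=0$.*
3. *Let $s(\mathbf x)=\sum_ic_i\,\varphi(\langle\mathbf v_i,\mathbf x\rangle)$ on the unit ball, where $\sum_i|c_i|\le C$, $\|\mathbf v_i\|\le C$, and $\varphi$ is analytic on a neighborhood of $[-C,C]$. Then $B$ and $\kappa$ depend only on $\varphi$ and $C$, and not on the dimension or the width.*

*Proof.* (1) Add a coordinate so that $\|\Phi(\mathbf x)\|=1$. For a standard Gaussian vector $\omega$, take $b_\omega(\mathbf x)=\mathrm{sign}\langle\omega,\Phi(\mathbf x)\rangle$ and $a(\omega)=\sqrt{\pi/2}\,\langle\mathbf v,\omega\rangle$.

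(2) The kernel equals $2\,\mathbb E_\omega[b_\omega(\mathbf x)b_\omega(\mathbf x')]$ for the random cosine features of Rahimi and Recht (2007).

(3) We use polynomial approximation, as do Shalev-Shwartz, Shamir and Sridharan (2011). Draw $n\ge0$ with probability $2^{-n-1}$, and multiply $n$ independent features from (1), with $\Phi(\mathbf x)=\mathbf x$. If $\|\mathbf v\|\le1$, then $\langle\mathbf v,\mathbf x\rangle^n$ has norm at most $2^{(n+1)/2}2^n$. The Chebyshev coefficients of $z\mapsto\varphi(Cz)$ decay geometrically. Truncation at degree $n=O(\log(2/\xi))$ therefore gives error at most $\xi/C$ on $[-1,1]$, with monomial coefficients of total size $2^{O(n)}$. The resulting approximation of $s$ has norm $(2/\xi)^{O(1)}$. ∎

Item 3 includes the logistic model $\eta(\mathbf x)=\frac12(1+e^{\langle\mathbf v,\mathbf x\rangle})^{-1}$. Features may also use side information, treated as part of the instance. An oracle that reveals $\eta(\mathbf x)$ is then the case $\Phi=1-2\eta$ of item 1.

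The next lemma replaces a power of $s$ by a random product of features. Using one accurate approximation in all $n$ factors would cost $2^{\Theta(\kappa n^2)}$. Expanding in scales reduces the cost to a single exponential in $n$.

**Lemma 3.3.** *Let the noise be $(B,\kappa)$-smooth. Suppose that $G:\mathcal X\to[-1,1]$ satisfies $|\mathbb E[Gs^n]|\ge\alpha>0$, and put $\beta=\alpha^{2+2\kappa}(96B\cdot144^\kappa)^{-n}$. For independent $\omega_1,\dots,\omega_n\sim P$, with probability at least $\frac34\beta^2$,*
$$\Big|\mathbb E\Big[G\prod_{i\le n}b_{\omega_i}\Big]\Big|\ge\beta/2 .$$

*Proof.* Let $g_j$ approximate $s$ at accuracy $2^{-j}$. Put $s_0=g_0$ and $s_j=g_j-g_{j-1}$. Then
$$s=\sum_{j\ge0}s_j,\qquad\|s_j\|_\infty\le3\cdot2^{-j},\qquad\|s_j\|_P\le2B\,2^{\kappa j}.$$
Expand $s^n$ as an absolutely convergent sum over tuples $\mathbf j=(j_1,\dots,j_n)$, and write $|\mathbf j|=\sum_ij_i$. Since $\sum_{\mathbf j}2^{-|\mathbf j|/2}\le4^n$, some tuple satisfies
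$$\Big|\mathbb E\Big[G\prod_is_{j_i}\Big]\Big|\ge\alpha\,4^{-n}2^{-|\mathbf j|/2}.$$
The left side is at most $3^n2^{-|\mathbf j|}$, so $2^{|\mathbf j|/2}\le12^n/\alpha$. Hence the left side is at least $\alpha^248^{-n}$, and
$$\prod_i\|s_{j_i}\|_P\le(2B)^n(12^n/\alpha)^{2\kappa}.$$

Let $a_i$ be a minimum-norm representation of $s_{j_i}$, and let $\Gamma(\omega_1,\dots,\omega_n)=\mathbb E[G\prod_ib_{\omega_i}]$. Then $\mathbb E[G\prod_is_{j_i}]=\mathbb E_\omega[\Gamma\prod_ia_i(\omega_i)]$. Cauchy–Schwarz gives $\mathbb E_\omega\Gamma^2\ge\beta^2$. The claim follows because $|\Gamma|\le1$. ∎

## 4 SQ Learnability Implies Tolerance to Smooth Noise

Fix a weak learner $\mathcal A$ of complexity $T$. For a predictor $p:\mathcal X\to[-1,1]$ and $\sigma\in\{\pm1\}$, define
$$\Delta=m-p,\qquad M_\sigma=s+\sigma p,\qquad M=\min(M_+,M_-)=s-|p| .$$
Thus $\Delta$ is the residual, and $M$ measures the underconfidence of $p$. Set
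$$\lambda=\frac1{8T},\qquad J=\Big\lceil\frac8\epsilon\ln\frac{48T}\epsilon\Big\rceil .$$

A *null run* on a distribution $\nu$ executes $\mathcal A$, answering each query $\psi$ with a number within $1/(4T)$ of $\mathbb E_\nu\bar\psi$. If $\mathcal A$ exceeds its resource bounds or gives no output, we stop it and take $h\equiv1$. The *list* $\Psi$ of the run consists of its queries, the function $y\,h(\mathbf x)$, and the constant $1$.

**Lemma 4.1.** *Fix $f\in\mathcal C$ and distributions $\mu,\nu$ on $\mathcal X$. With probability at least $2/3$, the list of a null run on $\nu$ contains $\psi$ with*
$$\big|\mathbb E_\mu\psi(\mathbf x,f(\mathbf x))-\mathbb E_\nu\bar\psi\big|>\frac1{2T}.$$

*Proof.* Consider the oracle for $(f,\mu)$ that gives the null answer when it is valid, and the exact answer otherwise. Couple its run with the null run. If no $\psi\in\Psi$ satisfies the inequality, all null answers are valid and the two runs coincide. The function $yh(\mathbf x)$ has null value $0$, so also $\mathbb E_\mu[hf]\le1/(2T)$. Then $\mathcal A$ has failed against a valid oracle, which has probability at most $1/3$. ∎

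Call $\rho:\mathcal X\to[0,1]$ a *filter* for $p$ if $\mathbb E\rho>0$ and
$$\mathbb E\big[\rho\,(1-M/2)^J\big]\le\lambda\,\mathbb E\rho .\tag{2}$$
A filter puts almost all its weight where $M$ is noticeably positive. In that region $1/M_\sigma$ is well approximated by
$$W_\sigma=\frac12\sum_{n=0}^{J-1}(1-M_\sigma/2)^n .$$
Since $M_\sigma\le2$, at every point we have
$$W_\sigma\ge0,\qquad W_\sigma M_\sigma=1-(1-M_\sigma/2)^J.\tag{3}$$

The following is the key step: queries asked about random labels detect the residual of the real labels.

**Lemma 4.2.** *Let $\rho$ be a filter for $p$, and let $\nu=\rho\,\mathcal D_{\mathbf x}/\mathbb E\rho$. With probability at least $2/3$, the list of a null run on $\nu$ contains $\psi$ such that, for some $\sigma$,*
$$\big|\mathbb E[\rho\,\psi(\cdot,\sigma)\,W_\sigma\,\Delta]\big|\ge\lambda\,\mathbb E\rho .\tag{4}$$

*Proof.* Define the nonnegative weight $\pi(\mathbf x)=\rho(\mathbf x)\,s(\mathbf x)\,W_{f(\mathbf x)}(\mathbf x)$. We have
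$$s\cdot\mathbf 1\{f=\sigma\}=\tfrac12(s+\sigma m)=\tfrac12(M_\sigma+\sigma\Delta).\tag{5}$$
Combining this with (3), every query $\psi$ satisfies
$$\mathbb E[\pi\,\psi(\mathbf x,f(\mathbf x))]=\mathbb E[\rho\bar\psi]-\frac12\sum_\sigma\mathbb E\big[\rho\,\psi(\cdot,\sigma)(1-M_\sigma/2)^J\big]+\frac12\sum_\sigma\sigma\,\mathbb E\big[\rho\,\psi(\cdot,\sigma)W_\sigma\Delta\big].$$
Since $0\le1-M_\sigma/2\le1-M/2$, inequality (2) bounds the middle term by $\lambda\mathbb E\rho$ in absolute value.

Suppose that (4) fails for all $\psi\in\Psi$ and both signs. Then
$$\left|\frac{\mathbb E[\pi\,\psi(\mathbf x,f(\mathbf x))]}{\mathbb E\rho}-\mathbb E_\nu\bar\psi\right|\le2\lambda\qquad\text{for all }\psi\in\Psi.$$
Taking $\psi\equiv1$ gives $|\mathbb E\pi/\mathbb E\rho-1|\le2\lambda$. In particular, this event is impossible if $\mathbb E\pi=0$. Otherwise let $\mu=\pi\mathcal D_{\mathbf x}/\mathbb E\pi$, which does not depend on the run. On the same event, every $\psi\in\Psi$ has
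$$|\mathbb E_\mu\psi(\mathbf x,f(\mathbf x))-\mathbb E_\nu\bar\psi|\le4\lambda=\frac1{2T}.$$
By Lemma 4.1 this has probability at most $1/3$. ∎

We next find a filter without knowing $s$. Put
$$L=\lceil8B(8/\epsilon)^\kappa\rceil,\qquad t=LJ,\qquad\zeta=\epsilon\,2^{-t-3}.$$
Draw independent $\omega_1,\dots,\omega_t\sim P$ and uniform signs $e_1,\dots,e_t$, and let
$$\rho(\mathbf x)=\prod_{i=1}^t\frac{1+e_i\,b_{\omega_i}(\mathbf x)}{2\,(1+|p(\mathbf x)|/L)}\in[0,1].\tag{6}$$

**Lemma 4.3.** *Let the noise be $(B,\kappa)$-smooth, and suppose that $\mathbb EM\ge3\epsilon/2$. With probability at least $\zeta^22^{-t}$, the function (6) is a filter for $p$ and has $\mathbb E\rho\ge\zeta$.*

*Proof.* Choose $g=\mathbb E_\omega[a(\omega)b_\omega]$ with $\|s-g\|_\infty\le\epsilon/8$ and $\|a\|_2\le L/8$. For the analysis, reweight each pair $(\omega,e)$ by
$$\chi(\omega,e)=\frac{2\max(e\,a(\omega),0)}L+1-\frac{\|a\|_1}L .$$
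This is a probability density, and $\mathbb E\chi^2\le(1+\sqrt2/8)^2\le2$. Under it, $e\,b_\omega(\mathbf x)$ has mean $g(\mathbf x)/L$. Let $Q$ be the resulting product law of the $t$ pairs. With $M_0=g-|p|$, we have $|M_0-M|\le\epsilon/8$ and
$$\mathbb E_Q\,\rho(\mathbf x)=2^{-t}\Lambda(\mathbf x)^t,\qquad\Lambda=1+\frac{M_0}{L+|p|}>0 .$$

We need three estimates.

* **Where $M\ge\epsilon$.** This set has probability at least $\epsilon/2$, because $M\le1$. On it $\Lambda\ge1+7\epsilon/(9L)$, because $L\ge8$. Hence $\mathbb E\Lambda^t\ge\frac\epsilon2\exp(0.7J\epsilon)$.
* **Where $M\ge\epsilon/4$.** Here $(1-M/2)^J\le\exp(-J\epsilon/8)$.
* **Where $M<\epsilon/4$.** Here $M_0<3\epsilon/8$. With $c=L/(L+|p|)\in[\frac89,1]$,
$$\Lambda^t(1-M/2)^J\le\exp\big((c-\tfrac12)JM_0+J\epsilon/16\big)\le\exp(J\epsilon/4).$$

Together with the choice of $J$, they give
$$\mathbb E\big[\Lambda^t(1-M/2)^J\big]\le\frac3\epsilon\exp(-J\epsilon/8)\,\mathbb E\Lambda^t\le\frac\lambda2\,\mathbb E\Lambda^t.\tag{7}$$

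Let $V=\mathbb E\rho-\lambda^{-1}\mathbb E[\rho(1-M/2)^J]$, a function of the $t$ pairs. By (7),
$$\mathbb E_QV\ge2^{-t-1}\mathbb E\Lambda^t\ge2\zeta .$$
Since $V\le1$, we get $Q(V\ge\zeta)\ge\zeta$. Cauchy–Schwarz gives $Q(V\ge\zeta)^2\le2^t\Pr[V\ge\zeta]$, where the last probability is under the original law. Finally, $V\ge\zeta$ implies both (2) and $\mathbb E\rho\ge\zeta$. ∎

A *$\theta$-tester* is a randomized SQ procedure on $\mathcal D$ that takes $p$ and returns a function $\phi:\mathcal X\to[-1,1]$. Whenever $\mathrm{err}(\mathrm{sign}\,p)>\mathrm{OPT}+\epsilon$, it must achieve $|\mathbb E[\Delta\phi]|\ge\theta$ with probability at least $\theta$.

**Lemma 4.4.** *Given a $\theta$-tester, one can reach error $\mathrm{OPT}+\epsilon$ with probability $1-\delta$. This takes $O(\theta^{-3}\log(2/(\theta\delta)))$ calls to the tester, and as many further queries of tolerance $\theta/8$.*

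*Proof.* Start from $p=0$. In each round, call the tester $\lceil\theta^{-1}\ln(5/(\theta^2\delta))\rceil$ times. For each output $\phi$, estimate $\mathbb E[(y-p)\phi]=\mathbb E[\Delta\phi]$ within $\theta/4$. If some estimate $\hat c$ has $|\hat c|\ge3\theta/4$, replace $p$ by $p+\frac\theta2\,\mathrm{sign}(\hat c)\,\phi$, clipped to $[-1,1]$. Otherwise return $\mathrm{sign}\,p$.

An update has $\mathrm{sign}(\hat c)\,\mathbb E[\Delta\phi]\ge\theta/2$, so it lowers $\mathbb E\Delta^2$ by at least $\theta^2/4$. Clipping cannot increase $\mathbb E\Delta^2$, which starts at most $1$. There are therefore at most $5/\theta^2$ rounds. Each returns a hypothesis of error above $\mathrm{OPT}+\epsilon$ with probability at most $\theta^2\delta/5$. ∎

---

**Algorithm 1: DrawTest**$(p)$

1. With probability $1/2$, return $\mathrm{sign}\,p$.
2. Draw $\rho$ as in (6), and estimate $\mathbb E\rho$ within $\zeta/(10T)$. If the estimate is below $\zeta/2$, return $0$.
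3. Run $\mathcal A$. Answer each query $\psi$ by estimating $\mathbb E[\rho\bar\psi]$ within $\zeta/(10T)$ and dividing by the estimate of $\mathbb E\rho$. Let $\Psi$ be the list of the run.
4. Choose $\psi\in\Psi$, $\sigma\in\{\pm1\}$ and $k,n\in\{0,\dots,J-1\}$ uniformly. Draw fresh $\omega'_1,\dots,\omega'_n\sim P$.
5. With $z_\sigma=(2-\sigma p)/3$, return $\phi=\rho\;\psi(\cdot,\sigma)\;z_\sigma^k\,\prod_{i\le n}b_{\omega'_i}$.

---

**Theorem 4.5.** *Let $\mathcal C$ have a weak learner $\mathcal A$ of complexity $T$, and put $K=(B/\epsilon)(16/\epsilon)^\kappa$. There is an algorithm that, given $B,\kappa,\epsilon,\delta$, has the following guarantee for every $f\in\mathcal C$, every marginal and every $(B,\kappa)$-smooth noise. It uses*
$$(T/\epsilon)^{O(K)}\,\mathrm{polylog}(2/\delta)$$
*noisy examples, and with probability at least $1-\delta$ it returns $h$ with $\mathrm{err}(h)\le\mathrm{OPT}+\epsilon$.*

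*Its running time, and the time to evaluate $h$, are at most $R$ times this bound. Here $R$ bounds the time to run $\mathcal A$, to evaluate its queries and output, and to sample and evaluate a feature. The algorithm can also be run with statistical queries to $\mathcal D$, with the same bound on its complexity.*

*Proof.* We show that Algorithm 1 is a $\theta$-tester with $\log(1/\theta)=O((1+\kappa)t)$.

Suppose that $\mathrm{err}(\mathrm{sign}\,p)>\mathrm{OPT}+\epsilon$. By (1),
$$\mathbb EM-\mathbb E[\Delta\,\mathrm{sign}\,p]=\mathbb E[s-m\,\mathrm{sign}\,p]>2\epsilon .$$
If $\mathbb EM<3\epsilon/2$, then $|\mathbb E[\Delta\,\mathrm{sign}\,p]|>\epsilon/2$, and Step 1 succeeds with probability $1/2$.

Otherwise, Lemma 4.3 shows that with probability at least $\zeta^22^{-t}$, Step 2 draws a filter of mass at least $\zeta$. The ratios in Step 3 are then accurate within $2/(9T)$, so Step 3 is a null run. By Lemma 4.2, with probability at least $2/3$ some pair $(\psi,\sigma)$ satisfies (4).

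Since $1-M_\sigma/2=\frac32z_\sigma-\frac12s$, the function $W_\sigma$ is a linear combination of monomials $z_\sigma^ks^n$ with $k,n<J$. The absolute values of its coefficients sum to at most $2^J$. Hence, for some $k$ and $n$, the function $G=\frac12\rho\,\psi(\cdot,\sigma)z_\sigma^k\Delta$ satisfies
$$|G|\le1,\qquad|\mathbb E[Gs^n]|\ge\alpha:=\lambda\zeta\,2^{-J-1}.$$
Step 4 picks this quadruple $(\psi,\sigma,k,n)$ with probability at least $1/(2(T+2)J^2)$.

Put $\beta=\alpha^{2+2\kappa}(96B\cdot144^\kappa)^{-J}$. By Lemma 3.3, the fresh features then give $|\mathbb E[\Delta\phi]|\ge\beta$ with probability at least $\frac34\beta^2$. Multiplying the probabilities, including the factor $1/2$ from Step 1, we may take
$$\theta=\frac{\zeta^2\,2^{-t}\beta^2}{8(T+2)J^2}\le\min(\beta,\epsilon/2).$$
This satisfies $\log(1/\theta)=O((1+\kappa)t)=O(K\log(T/\epsilon))$.

Lemma 4.4 now gives the SQ algorithm. By Hoeffding's inequality and a union bound, fresh samples answer all its queries validly within the stated sample bound. Each update computes the new value $p(\mathbf x)$ from the old value at the same point. The cost of evaluating $p$ therefore grows only linearly with the number of rounds. ∎

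**Remark.** If the noise also satisfies the Massart or Tsybakov condition, small excess error implies small disagreement with $f$; see Appendix A of Anagnostides et al. (2020).

## 5 Low-Rank Noise and the Log-Rank Conjecture

In this section the domain is finite and only query complexity is counted. The hard classes are obtained by the probabilistic method, and we do not claim that their clean learners are time-efficient. We first turn a matrix without large all-ones submatrices into such a class.

**Lemma 5.1.** *Let $A\in\{0,1\}^{N\times N}$ have at least $N^2/3$ ones and no $k\times k$ all-ones submatrix. Let $H\in[0,1]^{N\times N}$ have rank at most $r$, where $r\ge1$. Suppose that $H=0$ wherever $A=1$, and $H\ge\gamma$ wherever $A=0$, for some $\gamma\in(0,1]$. For every $u\in(0,\frac12]$ there is a class $\{f_w:w\in[N]\}$ on the domain $[N]$ with these properties.*

1. *It has a weak learner of complexity $T=\lceil16kr/\gamma\rceil$.*
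2. *Give $f_w$ the uniform marginal and the noise defined by $s_w=\frac12+uA(w,\cdot)$. If an SQ algorithm of complexity $S$ reaches error $\mathrm{OPT}+u/25$ with probability $2/3$ for every $w$, then $\max(S,12/u)\ge N^{1/6}/4$.*

*Proof.* Set $f_w(x)=1$ where $A(w,x)=0$. Elsewhere, independently set $f_w(x)=-1$ with probability $u/(1+2u)$, and $f_w(x)=1$ otherwise.

The entries $F(w,x)=f_w(x)s_w(x)-\frac12$ are independent, have mean zero, and are at most $3/2$ in absolute value. At most $2N^3$ terms in the expansion of $\mathrm{tr}\big((FF^\top)^2\big)$ have nonzero mean. The expected trace is thus at most $11N^3$, and we can fix an outcome with $\|F\|_{\rm op}^2\le4N^{3/2}$.

*(1)* Let $\tau=1/T$. Among the rows of $H$, choose a basis of the row space of maximum volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. So at most $r$ queries estimate all the numbers
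$$\mathbb E_\mu\big[H(w,x)\,\mathbf 1\{f(x)=-1\}\big],\qquad w\in[N],$$
within $r\tau$. Call $w$ a *candidate* if its estimate is at most $r\tau$. The index of the target is a candidate. Every candidate satisfies
$$\Pr_\mu[f(x)=-1,\ A(w,x)=0]\le2r\tau/\gamma .$$

If there are fewer than $k$ candidates, query the error of each and return the best. Its error is at most $2\tau$.

Otherwise take $k$ candidates, and let $Y$ be the set of columns in which all their rows of $A$ equal one. Then $|Y|<k$, and the negative points outside $Y$ have mass at most $2kr\tau/\gamma$. For each $x\in Y$, query the probability of the example $(x,-1)$. Predict $-1$ exactly at those $x\in Y$ whose answer exceeds $\tau$; these points are truly negative. The error is at most $2kr\tau/\gamma+2k\tau\le1/4$.

In both cases at most $r+k\le T$ queries are used.

*(2)* Put $S'=\max(S,12/u)$. For any $\phi:[N]\to[-1,1]$,
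$$\sum_w\big(\mathbb E_x[\phi(x)F(w,x)]\big)^2\le\|F\|_{\rm op}^2/N\le4\sqrt N .$$
Say that $\phi$ *detects* $w$ if $|\mathbb E_x[\phi(x)F(w,x)]|>1/S'$. Each $\phi$ detects at most $4\sqrt NS'^2$ rows.

Consider the reference distribution with $x$ uniform and $y$ independent of $x$ with mean $1/2$. Fix the algorithm's coins, and run it with exact reference answers. This determines its queries $\psi$ and its output $h$. Together, $h$ and the functions $\frac12(\psi(\cdot,1)-\psi(\cdot,-1))$ detect at most $8\sqrt NS'^3$ rows.

At least $N/5$ rows of $A$ contain $N/6$ or more ones; call them *heavy*. For target $f_w$, use the oracle that gives the reference answer whenever it is valid. If $w$ is heavy and undetected, the algorithm follows the reference run. Then
$$\mathbb E[hf_ws_w]\le\tfrac12+\tfrac u{12},\qquad\mathbb E[s_w]\ge\tfrac12+\tfrac u6 .$$
By (1) the excess error is at least $u/24$, so the algorithm fails. Averaging over the coins and the heavy rows gives $8\sqrt NS'^3\ge\frac23\cdot\frac N5$, and hence $S'\ge N^{1/6}/4$. ∎

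**Lemma 5.2.** *Suppose that at least half the entries of a Boolean matrix $A_0$ are ones. Suppose also that it has at most $2^\ell$ maximal all-ones rectangles, each of density at most $1/(4N^2)$. Sample $N$ rows and $N$ columns uniformly and independently. With probability at least $3/16$, the resulting matrix has at least $N^2/3$ ones and no all-ones submatrix of size $(\ell+4)\times(\ell+4)$.*

*Proof.* Markov's inequality, applied to the zeros, gives the first property with probability at least $1/4$. Each maximal rectangle has a side of relative size at most $1/(2N)$. That side receives $k=\ell+4$ or more samples with probability at most $\binom Nk(2N)^{-k}\le2^{-k}$. By a union bound, the second property fails with probability at most $1/16$. ∎

**Theorem 5.3.** *For infinitely many $T$ there are a class with a weak learner of complexity $T$, and a map $\Phi$ into the unit sphere, with the following property. Under unknown noise $s=\langle\mathbf v,\Phi(x)\rangle$ with $\|\mathbf v\|\le1$ and $\eta\le1/4$, reaching error $\mathrm{OPT}+1/T$ requires SQ complexity*
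$$T^{\Omega(\log T/\log\log T)} .$$
*The same bound holds, for a suitable class, with error $\mathrm{OPT}+1/50$ and $\|\mathbf v\|\le T$.*

*Proof.* For a large integer $a$, put $q=2^a$, $j=\lfloor a/\log_2a\rfloor$, $n=ja$ and $N=2^{\lfloor n/5\rfloor}$. Index rows and columns by $[q]^n$. Let $A_0(w,x)=1$ exactly when $w_i\ne x_i$ for all $i$. The fraction of ones is at least $1-n/q$.

Every maximal all-ones rectangle has the form $\prod_iY_i\times\prod_i([q]\setminus Y_i)$. There are at most $2^{nq}$ of them, and each has density at most $4^{-n}\le1/(4N^2)$.

Sample as in Lemma 5.2. The probability that some sampled row and column agree in more than $j$ coordinates is at most $N^2(n/q)^j\le2^{-n/10}$. So we can fix a sample $A$ that satisfies the conclusion of Lemma 5.2 and has no such pair.

Let $H(w,x)$ be the fraction of coordinates in which $w$ and $x$ agree. Lemma 5.1 applies with $r=nq$, $\gamma=1/n$ and $k=nq+4$. For large $a$ it gives $50q^2\le T\le q^3$.

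On the sample, inclusion–exclusion terminates at level $j$:
$$A(w,x)=\sum_{I\subseteq[n],\ |I|\le j}(-1)^{|I|}\,\mathbf 1\{w_I=x_I\}.$$
The number of terms is $U\le(\mathrm en/j)^j\le q^2$. Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{I,z}$, for $z\in[q]^I$, and define
$$\Phi(x)=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt U}\sum_I\mathbf e_{I,x_I}\Big),\qquad\mathbf v_w=\sqrt2\Big(\frac{\mathbf e_0}2+u\sqrt U\sum_I(-1)^{|I|}\mathbf e_{I,w_I}\Big).$$
Then $\|\Phi(x)\|=1$, $\langle\mathbf v_w,\Phi(x)\rangle=s_w(x)$, and $\|\mathbf v_w\|^2=\frac12+2u^2U^2$.

For the first claim take $u=1/(2U)$, so that $\|\mathbf v_w\|=1$ and $u/25\ge1/T$. For the second take $u=1/2$. In both cases $12/u\le24q^2<N^{1/6}/4$. Lemma 5.1 therefore gives $S\ge N^{1/6}/4=2^{\Omega(a^2/\log a)}$. ∎

The *rank* of a family of noise functions is the dimension of its linear span.

**Theorem 5.4.** *The following statements are equivalent.*

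1. *The log-rank conjecture holds.*
2. *There is a constant $c$ with the following property. Let $\mathcal C$ be a class on a finite domain with a weak learner of complexity $T$. Let $\mathcal H$ be a known family of $\{0,\frac14\}$-valued noise functions of rank at most $r$, where $r\ge1$. For every $\epsilon$, some SQ algorithm of complexity $2^{O(\log^c(Tr/\epsilon))}$ reaches error $\mathrm{OPT}+\epsilon$ with probability $2/3$, for every $f\in\mathcal C$, every marginal and every $\eta\in\mathcal H$.*

*Proof.* *(1) implies (2).* The Boolean matrix $(4\eta(x))_{\eta\in\mathcal H,\,x}$ has a partition into $n=2^{\mathrm{polylog}(2r)}$ monochromatic rectangles. Let $Y_1,\dots,Y_n$ be their column sets. For the actual noise, the sets $Y_i$ on which $s$ is constant cover the domain.

We build a tester. With probability $1/2$ it returns $\mathrm{sign}\,p$, which handles the case $\mathbb EM<3\epsilon/2$ as in Theorem 4.5. Otherwise it guesses $i\in[n]$ and $v\in\{\frac12,1\}$, and takes
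$$\rho(x)=\mathbf 1\{x\in Y_i,\ |p(x)|\le v-\epsilon\}.$$
If $\mathbb EM\ge3\epsilon/2$, then $\Pr[M\ge\epsilon]\ge\epsilon/2$. So for some guess, $s\equiv v$ on $Y_i$ and $\mathbb E\rho\ge\epsilon/(2n)$. This $\rho$ is a filter, because $(1-\epsilon/2)^J\le\lambda$.

The tester performs a null run as in Algorithm 1, with $\epsilon/(2n)$ in place of $\zeta$. It guesses $\psi$ and $\sigma$, and returns $\rho\,\psi(\cdot,\sigma)W_\sigma/J$, computing $W_\sigma$ with $v$ in place of $s$. This function is bounded by $1$. By Lemma 4.2 we obtain a $\theta$-tester with $1/\theta=\mathrm{poly}(n,T,1/\epsilon)$, and Lemma 4.4 applies.

*(2) implies (1).* Let $A_0$ be a Boolean matrix. Complementing it changes its rank by at most one, so assume that at least half its entries are ones. Let $r$ be its rank, and let $1/Z$ be the largest density of an all-ones rectangle. We may assume $Z\ge4$.

The matrix has at most $2^r$ distinct rows. In a maximal all-ones rectangle, choose at most $r$ rows that span all its rows, viewed as full rows of $A_0$. Evaluating at a column of the rectangle shows that the coefficients expressing any of its rows sum to one. By maximality, its columns are exactly those in which all the chosen rows equal one. Hence there are at most $2^{r^2}$ maximal all-ones rectangles.

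Apply Lemma 5.2 with $N=\lfloor\sqrt Z/2\rfloor$. Then apply Lemma 5.1 with $H=1-A$, $\gamma=1$, $k=r^2+4$ and $u=1/2$. The resulting class has $T=O(r^3)$. Its noise functions $(1-A(w,\cdot))/4$ are $\{0,\frac14\}$-valued and have rank at most $r+1$.

Statement (2) with $\epsilon=1/50$ now gives $N^{1/6}\le2^{O(\log^c(2r))}$, so $\log Z=O(\log^c(2r))$. Theorem 2.2 yields the log-rank conjecture. ∎

**Remark.** The reduction is quantitative. A matrix of rank $r$ with entries in $[-1,1]$ factors through vectors of norms at most $\sqrt r$ and $1$ (Linial et al., 2007). The noise in the last proof is therefore $(O(\sqrt r),0)$-smooth. If Theorem 4.5 held for $\kappa=0$ with exponent $O((B/\epsilon)^c)$, where $0<c\le1$, we would obtain protocols of $O(r^{c/2}\log r)$ bits. Our value $c=1$ recovers the $O(\sqrt r\log r)$ bound of Lovett (2016).

## 6 Concluding Remarks

For any fixed accuracy, an SQ learner does not need to be told the flipping probabilities. It is enough that they are smooth with respect to a known kernel.

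The best dependence on $B$ and $\epsilon$ remains open. Theorem 5.3 excludes a bound polynomial in all parameters. By the reduction in Theorem 5.4, a bound quasi-polynomial in all parameters would prove the log-rank conjecture. Our results do not exclude a fixed polynomial in $T$ multiplied by a function of $B$, $\kappa$ and $\epsilon$.

## References

* I. Anagnostides, T. Gouleakis, A. Marashian (2020). Robust learning under strong noise via SQs. arXiv:2010.09106.
* M.-F. Balcan, V. Feldman (2013). Statistical active learning algorithms for noise tolerance and differential privacy. arXiv:1307.3102.
* A. Blum, A. Frieze, R. Kannan, S. Vempala (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22.
* N. Bshouty, V. Feldman (2002). On using extended statistical queries to avoid membership queries. *JMLR* 2.
* S. Chen, F. Koehler, A. Moitra, M. Yau (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.
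* S. Decatur (1997). PAC learning with constant-partition classification noise and applications to decision tree induction. *ICML*.
* I. Diakonikolas, T. Gouleakis, C. Tzamos (2019). Distribution-independent PAC learning of halfspaces with Massart noise. arXiv:1906.10075.
* V. Feldman (2012). A complete characterization of statistical query learning with applications to evolvability. *JCSS* 78.
* V. Feldman (2017). A general characterization of the statistical query complexity. *COLT*.
* P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.
* H. Hatami, P. Hatami, W. Pires, R. Tao, R. Zhao (2022). Lower bound methods for sign-rank and their limitations. *RANDOM*.
* M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM* 45.
* N. Linial, S. Mendelson, G. Schechtman, A. Shraibman (2007). Complexity measures of sign matrices. *Combinatorica* 27.
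* L. Lovász, M. Saks (1988). Lattices, Möbius functions and communication complexity. *FOCS*.
* S. Lovett (2016). Communication is bounded by root of rank. *JACM* 63; numbering follows arXiv:1306.1877.
* A. Menon, B. van Rooyen, N. Natarajan (2016). Learning from binary labels with instance-dependent corruption. arXiv:1605.00751.
* R. Nasser, S. Tiegel (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818.
* N. Nisan, A. Wigderson (1995). On rank vs. communication complexity. *Combinatorica* 15.
* A. Rahimi, B. Recht (2007). Random features for large-scale kernel machines. *NIPS*.
* S. Shalev-Shwartz, O. Shamir, K. Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40.
* L. Trevisan, M. Tulsiani, S. Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

## Appendix A: Noise That Also Depends on the Label

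Suppose that positive and negative points are flipped according to two unknown functions $\eta_+,\eta_-:\mathcal X\to[0,\frac12]$. The overall noise $\eta_{f(\mathbf x)}(\mathbf x)$ need not be smooth even when both of them are.

**Theorem A.1.** *If $\eta_+$ and $\eta_-$ are $(B,\kappa)$-smooth, Theorem 4.5 holds with an exponent $K$ that depends only on $B$, $\kappa$ and $\epsilon$. For fixed $\kappa$, this exponent is polynomial in $B/\epsilon$.*

*Proof.* Put $s_\sigma=1-2\eta_\sigma$, so that $m=f\,s_f$. Redefine $M_\sigma=s_{-\sigma}+\sigma p\in[-1,2]$ and $M=\min(M_+,M_-)$. Identity (5) becomes
$$\tfrac12(s_++s_-)\,\mathbf 1\{f=\sigma\}=\tfrac12(M_\sigma+\sigma\Delta).$$
So Lemma 4.2 holds for any $J$, with $\pi=\frac12\rho\,(s_++s_-)W_f$. Each $W_\sigma$ is a polynomial in $p$ and the single smooth function $s_{-\sigma}$. Steps 3–5 of Algorithm 1 and their analysis are thus unchanged. It remains to replace Step 1 and the filter.

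Let $\Pi=M_+M_-\le1$ and $\gamma=\epsilon^2/2$. Multiplying the identities for the two signs gives $(M_++\Delta)(M_--\Delta)=0$, that is,
$$\Delta^2=\Pi+\Delta\,(s_+-s_--2p).$$
The excess error of $\mathrm{sign}\,p$ is $\mathbb E[|m|\mathbf 1\{\mathrm{sign}\,p\ne f\}]\le\mathbb E|\Delta|$. If it exceeds $\epsilon$, then $\mathbb E\Delta^2>2\gamma$.

If $\mathbb E\Pi<\gamma$, one of $p,s_+,s_-$ has correlation at least $\gamma/4$ with $\Delta$ in absolute value. By Lemma 3.3 with $n=1$, it suffices for Step 1 to return either $p$ or one random feature, chosen by a fair coin.

Otherwise $\Pr[\Pi\ge\gamma/2]\ge\gamma/2$. Use as features the products of two independent factors, each equal to $p$ or to a random $b_\omega$ with probability $1/2$. Approximating $s_\pm$ within $\gamma/80$ gives a function $g$ with $\|\Pi-g\|_\infty\le\gamma/16$. Its norm for these features is at most $L/8$, for some $L\ge8$ with $L=O(B^2(80/\gamma)^{2\kappa})$. Take
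$$J=\Big\lceil\frac{16}\gamma\ln\frac{64T}\gamma\Big\rceil,\qquad t=\Big\lceil\frac{20LJ}\gamma\Big\rceil,\qquad\rho=\prod_{i\le t}\frac{1+e_ib'_i}2,$$
where the $b'_i$ are independent features of the new kind. The change of measure in Lemma 4.3 now gives $\Lambda=1+g/L$, and the three estimates become the following.

* The set $\{\Pi\ge\gamma/2\}$ gives $\mathbb E\Lambda^t\ge\frac\gamma2\exp(0.4\,t\gamma/L)$.
* Where $\Pi\ge\gamma/4$, we have $M\ge\gamma/8$, because $M_++M_-\ge0$ and $M_\sigma\le2$. There $(1-M/2)^J\le\exp(-J\gamma/16)$.
* Elsewhere, $\Lambda^t(1-M/2)^J\le(3/2)^J\exp(5t\gamma/(16L))$.

Consequently
$$\frac{\mathbb E[\Lambda^t(1-M/2)^J]}{\mathbb E\Lambda^t}\le\exp(-J\gamma/16)+\frac2\gamma\exp(-J)\le\frac\lambda2 .$$
This is the conclusion of (7). The rest of the proofs of Lemma 4.3 and Theorem 4.5 applies with $\zeta=\gamma2^{-t-3}$, and gives complexity $2^{O((1+\kappa)t)}$. ∎
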